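\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\regret}{\mathrm{Regret}}
\newcommand{\Qb}{\overline{Q}}
\newcommand{\Vb}{\overline{V}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\hist}{\mathcal{H}_{k-1}}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{remark}{Remark}

\title{Randomized Least Squares Value Iteration Has Nearly Linear\\ Worst-Case Regret under Exact Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized least squares value iteration (RLSVI) was designed to explore while generalizing across states. We show that it fails under the simplest form of generalization, in which state-action pairs with identical optimal values share a parameter. With horizon four, two actions and five parameters per period, its worst-case regret over $K$ episodes is at least $K/\mathrm{polylog}(K)$, at every noise level. The optimistic algorithm LSVI-UCB has linear worst-case regret on the same class. Both failures come from recomputing old regression targets. If each target is frozen when it is observed, the same Gaussian noise yields $\tilde O(\sqrt K)$ regret under every exact aggregation.
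\end{abstract}

\section{Introduction}

An agent in a large environment has to explore while sharing what it learns between states. Randomized value functions were proposed for this purpose \cite{ovw16,ovrw19}. The agent perturbs its data with Gaussian noise, fits a value function to the result and acts greedily. Russo \cite{russo19} proved that this method, randomized least squares value iteration (RLSVI), has worst-case regret $\tilde O(H^3S^{3/2}\sqrt{AK})$ in tabular MDPs. Modified versions have sharper bounds \cite{acj21,xiong22}, and others extend to low-rank MDPs and to function classes closed under Bellman updates \cite{zanette20,ishfaq21}. All of these results require the representation to fit the transition kernel. Yet the attraction of the method is that it models only the value function. Is it enough for the representation to fit the optimal value function?

For general linear features it is not, for any algorithm \cite{weisz21}. The natural test case is therefore \emph{aggregation}, where the state-action pairs are partitioned into cells and the agent keeps one number per cell. Suppose the optimal value is constant on each cell. Then fitted value iteration is stable \cite{gordon95,tvr96}, deterministic systems can be learned with bounded regret \cite{wvr17}, and optimistic Q-learning has regret $\tilde O(\sqrt{H^5dK})$ with $d$ cells per period \cite{dvz19}. The problem is easy both statistically and computationally.

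This paper shows that RLSVI does not solve it. On a class of MDPs of constant size, its worst-case regret is $\tilde\Omega(K)$. Changing the noise level does not help. Neither does clipping the values, correlating the noise or using the recency weights of Q-learning. A variant of the example gives linear regret for LSVI-UCB \cite{jywj20}, which adds a bonus in place of noise.

The reason is that least squares value iteration recomputes every past target with its current value function. A few observations at a rarely used cell can then inflate a great many old targets at once. In a tabular MDP this is harmless, because an agent that acts on the inflated value travels to its source and corrects it. Under aggregation, the same choice can lead to a different state of equal optimal value, and the source is never tested. We confirm this diagnosis by changing one index in the algorithm, so that each target keeps the value it had when it was observed. The regret then becomes $\tilde O(\sqrt K)$.

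The closest earlier work is that of Dong, Van Roy and Zhou \cite{dvz19}, whose setting we adopt. Chen et al.\ \cite{chen25} state regret bounds in this setting for an algorithm derived from RLSVI. Their update blends in the previous episode's estimate and adds a positive offset, so it falls outside our lower bound. Difficulties in combining optimistic exploration with \emph{approximate} abstractions were observed in \cite{abel18,taiga18}. Our examples have no approximation error.

\section{Problem formulation}

An agent interacts for $K$ episodes with a finite MDP $M$ of horizon $H$. In period $h$ of episode $k$ it is in state $s_h^k$, takes action $a_h^k$ and receives a reward $r_h^k\in[0,1]$. Initial states are drawn independently from a fixed distribution. We write $\hist$ for the history before episode $k$, and $Q_h^*$ and $V_h^*$ for the optimal value functions. An algorithm that follows policy $\pi^k$ in episode $k$ has regret
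\[
\regret(M,K,\mathtt{Alg})=\E\sum_{k=1}^K\big(V_1^*-V_1^{\pi^k}\big)(s_1^k)
=\E\sum_{k=1}^K\sum_{h=1}^H\big(V_h^*(s_h^k)-Q_h^*(s_h^k,a_h^k)\big).
\]

An \emph{aggregation} assigns each state-action pair in period $h$ to a cell $\phi_h(s,a)$. Each period has its own cells, at most $d$ of them. The aggregation is \emph{$\epsilon$-accurate} if there are numbers $q^*(z)\in[0,H]$ such that
\[
|Q_h^*(s,a)-q^*(\phi_h(s,a))|\le\epsilon\qquad\text{for all }h,s,a.
\]
It is \emph{exact} if $\epsilon=0$. Equivalently, $Q_h^*$ is linear in the indicator features of the cells. We regard the aggregation as part of the instance $M$.

Our lower bounds concern a small class $\Mc$. Its members have $H=4$, two actions, at most seven states per period, deterministic rewards and transitions, and an exact aggregation with $d\le5$. Only the initial state is random.

\paragraph{Notation for the data.} Each visit to a cell $z$ leaves a \emph{record}, consisting of the reward and the next state. Let $n_k(z)$ be the number of records of $z$ before episode $k$. When $z$ is clear, $\tau_1<\tau_2<\cdots$ are the episodes that produced them. We write $\Phi$ for the standard normal distribution function and $\Pi_I$ for projection onto a closed interval $I$.

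\section{Randomized Least Squares Value Iteration with aggregation}

At the start of episode $k$, RLSVI sets $\Vb^k_{H+1}=0$ and works backward. For a cell $z$ of period $h$ with $n=n_k(z)$ records, it computes
\begin{equation}\label{eq:rlsvi}
\Qb^k(z)=\sum_{i=1}^n\alpha_n^i\Big(r_h^{\tau_i}+\Vb_{h+1}^{k}(s_{h+1}^{\tau_i})\Big)+w^k(z),
\qquad
\Vb_h^k(s)=\Pi_I\max_a\Qb^k(\phi_h(s,a)).
\end{equation}
It then acts greedily with respect to $\Qb^k$, breaking ties uniformly. Given $\hist$, the vector $w^k$ is centered Gaussian with variances $\sigma_k^2(z)=\beta_k/(n_k(z)+1)$.

Regression on perturbed rewards, regularized toward a random prior sample \cite[Algorithm 1]{russo19}, gives \eqref{eq:rlsvi} with independent noise, $I=\mathbb R$ and $\alpha_n^i=1/(n+1)$. The analysis in \cite{russo19} uses $\alpha_n^i=1/n$. We allow either choice, and also the recency weights of \cite{jabj18},
\begin{equation}\label{eq:weights}
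\alpha_n^i=\frac{H+1}{H+i}\prod_{j=i+1}^n\frac{j-1}{H+j}.
\end{equation}
We allow any clipping interval $I\supseteq[0,1]$. The coordinates of $w^k$ may be correlated in any way, for instance through a single shared seed as in \cite{xiong22}. Any such combination is called a \emph{version of RLSVI}.

Put $\beta=\max_{k\le K}\beta_k$. The schedule is \emph{$L$-regular} if $\beta_k\ge\beta/L$ for $\sqrt K\le k\le K$. This places no restriction on the size of $\beta$. Constant schedules are $1$-regular, however they depend on $K$, and every multiple of the logarithmic schedule in \cite{russo19} is $2$-regular.

\paragraph{Bonuses in place of noise.} Take $\alpha_n^i=1/(n+1)$, $I=(-\infty,H]$ and $w^k(z)=b/\sqrt{n_k(z)+1}$ in \eqref{eq:rlsvi}. This is LSVI-UCB \cite{jywj20} with indicator features and bonus parameter $b\ge0$, where ties at the cap $H$ are resolved by the uncapped values.

\paragraph{Frozen targets.} Now replace the superscript $k$ inside the sum in \eqref{eq:rlsvi} by $\tau_i$:
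\begin{equation}\label{eq:frozen}
\Qb^k(z)=\sum_{i=1}^n\alpha_n^i\Big(r_h^{\tau_i}+\Vb_{h+1}^{\tau_i}(s_{h+1}^{\tau_i})\Big)+w^k(z).
\end{equation}
We write $\mathtt{Frozen}_\beta$ for this algorithm with independent Gaussian noise, $\beta_k\equiv\beta$, the weights \eqref{eq:weights} and $I=[0,2H]$. It is Q-learning on noisy values. Apart from clipping and initialization, its tabular form is the heuristic PSQL$^*$ of \cite{aaa25}.

\section{Main results}

\begin{thm}\label{thm:main}
For each $L\ge1$ there are constants $c,C>0$ with the following property. For every $K\ge2$ and every version of RLSVI with an $L$-regular schedule,
\[
\sup_{M\in\Mc}\regret(M,K,\mathtt{RLSVI})\ \ge\ \frac{cK}{(\log K)^{C}}.
\]
\end{thm}

Thus under exact aggregation RLSVI satisfies no bound $f(H,d)K^{1-\delta}$ with $\delta>0$, whatever the function $f$. Estimation is not the obstacle. On any member of $\Mc$, the noiseless form of \eqref{eq:rlsvi} with weights $1/n$ and $I=\mathbb R$ recovers $Q^*$ exactly from one record per cell. The next two results show that randomization is not the obstacle either.

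\begin{thm}\label{thm:ucb}
There is a constant $c>0$ such that for every $K\ge1$ and every bonus parameter $b\ge0$,
\[
\sup_{M\in\Mc}\regret(M,K,\text{\rm LSVI-UCB})\ge cK.
\]
\end{thm}

\begin{thm}\label{thm:frozen}
Let $\iota=\log(3HdK^2)$ and $\beta=600^2H^6d\,\iota^3$. For every MDP $M$ with an $\epsilon$-accurate aggregation,
\[
\regret(M,K,\mathtt{Frozen}_\beta)=O\big(H^4d\sqrt K\,\iota^2+\epsilon HK\big).
\]
\end{thm}

The noise, weights and clipping in Theorem \ref{thm:frozen} are all permitted in Theorem \ref{thm:main}, so the two theorems differ only in the targets. The worst-case dependence on $K$ under exact aggregation is summarized below.
\begin{center}
\begin{tabular}{lll}
\toprule
 & Recomputed targets & Frozen targets\\
\midrule
Gaussian noise & $\tilde\Omega(K)$, Theorem \ref{thm:main} & $\tilde O(\sqrt K)$, Theorem \ref{thm:frozen}\\
Bonus & $\Omega(K)$, Theorem \ref{thm:ucb} & $\tilde O(\sqrt K)$, \cite{dvz19}\\
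\bottomrule
\end{tabular}
\end{center}

\begin{remark}
The hard instance depends on $K$ and on the tuning. The exponent $C$ produced by the proof is large, so Theorem \ref{thm:main} is a statement about rates. The lower bounds do not cover algorithms that take a maximum over several samples, substitute default values at uncertain cells, or force estimates to decrease over time. Theorem \ref{thm:frozen} has worse powers of $H$ and $d$ than the bound in \cite{dvz19}. Its purpose is to locate the cause of the failure.
\end{remark}

\section{Proof of Theorem \ref{thm:main}}

Put $\lambda=(\log K)^2$. Terms written $o(1)$ vanish as $K\to\infty$, at a rate depending only on $L$. For $H=4$ the weights \eqref{eq:weights} equal $5i(i+1)(i+2)(i+3)/[n(n+1)\cdots(n+4)]$. Hence all three choices of weights satisfy
\[
\frac{(i/n)^4}{2n}\le\alpha_n^i\le\frac5n,\qquad \frac n{n+1}\le\sum_{i=1}^n\alpha_n^i\le1.
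\]
In particular,
\begin{equation}\label{eq:mass}
\text{any $m$ of $n$ records have total weight between $(m/n)^5/10$ and $5m/n$.}
\end{equation}

\paragraph{Reduction to moderate noise.} Very small and very large noise levels already fail on two-armed bandits. This gives the following lemma, proved in the appendix.

\begin{lemma}\label{lem:reduce}
It suffices to prove Theorem \ref{thm:main} when $K$ is large in terms of $L$ and $1\le\beta\le K\lambda^{-118}$.
\end{lemma}

\paragraph{The construction.} Define
\[
k_0=\beta\lambda^3,\qquad k_1=K\lambda^{-11},\qquad k_2=K\lambda^{-6},\qquad g=\lambda^2\sqrt{\beta/k_2},\qquad\gamma=\lambda^{-57}.
\]
Then $k_1/2\ge\max\{k_0,\sqrt K\}$ and $g=o(1)$. Each period $h$ has a better cell $X_h$ and a worse cell $Y_h$. At state $x_h$ both actions lie in $X_h$. At state $y_h$ both lie in $Y_h$. At the choice state $c_h$ there is one action in each. Period $2$ has a further state $y_2'$, where both actions lie in $Y_2$. Rewards and transitions are as follows.
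\begin{center}
\begin{tabular}{cclc}
\toprule
Cell & Reward & Next state & $Q^*$\\
\midrule
$X_1$ & $g$ & $y_2$ & $1/2+g$\\
$Y_1$ & $0$ & $y_2$ from $y_1$;\quad $y_2'$ from $c_1$ & $1/2$\\
$X_2$ & $\gamma$ & $x_3$ & $1/2+\gamma$\\
$Y_2$ & $0$ & $x_3$ from $y_2$ or $c_2$;\quad $c_3$ from $y_2'$ & $1/2$\\
$X_3$ & $1/4$ & $x_4$ & $1/2$\\
$Y_3$ & $0$ & $x_4$ from $c_3$;\quad $c_4$ from $y_3$ & $1/4$\\
$X_4$ & $1/4$ & & $1/4$\\
$Y_4$ & $0$ & & $0$\\
\bottomrule
\end{tabular}
\end{center}
The aggregation is exact because $V^*(x_4)=V^*(c_4)$, $V^*(x_3)=V^*(c_3)$ and $V^*(y_2)=V^*(y_2')$.

Each episode has a random \emph{entry state}. It is each of $y_1,c_1,x_2,c_2$ with probability $1/50$. It is $y_3$ with probability $\beta\lambda^4/K$, $y_4$ with probability $\beta/K$, and $x_1$ otherwise. An entry state in a later period is reached through its own chain of idle states with zero reward. We group the idle states of each period by their optimal value, which is $1/2+\gamma$, $1/4$ or $0$. This adds at most three cells per period, so the instance lies in $\Mc$. The idle cells affect no decision.

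Here is what will happen. Early on, the agent often chooses $Y_1$ at $c_1$, so $Y_2$ collects many records leading to $c_3$. The agent then learns to prefer $X_1$ and never sees $c_3$ again. Meanwhile the rare entries at $y_3$ come to dominate the records of $Y_3$. From then on, a high draw of $w^k(Y_4)$ raises $\Vb^k_3(c_3)$, and with it all the early targets of $Y_2$. The agent responds by choosing $Y_2$ at $c_2$, which costs $\gamma$ and does not lead to $c_3$.

\paragraph{A concentration event.} Call episode $k$ \emph{tame} if $|w^k(z)|\le\lambda\sigma_k(z)$ for all eight cells in the table. Let $\Ec$ be the event that all $K$ episodes are tame and that, for every $k\le K$, each entry state of probability $p$ is drawn between $pk/2-\lambda$ and $2pk+\lambda$ times before episode $k$. Gaussian and Chernoff tail bounds give $\Prob(\Ec)=1-o(1)$.

An entry at $x_1$ has probability at least $0.8$ and passes through $X_1,Y_2,X_3,X_4$. So on $\Ec$, for $k\ge k_0$,
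\begin{equation}\label{eq:counts}
n_k(z)\ge k/200\ \text{ for }z\in\{X_1,Y_1,X_2,Y_2,X_3,X_4\},\qquad n_k(X_1)+1\ge4\big(n_k(Y_1)+1\big).
\end{equation}
Put $\eta_k=\lambda\sqrt{200\beta/k}$, which is $o(1)$ for $k\ge k_0$. Consider a tame episode $k\ge k_0$ in which \eqref{eq:counts} holds. Each of these six cells has noise at most $\eta_k$ in absolute value and total weight at least $1-\eta_k$. Therefore
\begin{equation}\label{eq:accurate}
|\Qb^k(X_4)-\tfrac14|\le2\eta_k,\qquad|\Qb^k(X_3)-\tfrac12|\le4\eta_k,\qquad\Qb^k(X_2)\le\tfrac12+\gamma+5\eta_k.
\end{equation}
The first two estimates lie in $[0,1]$, so they equal $\Vb_4^k(x_4)$ and $\Vb_3^k(x_3)$.

\paragraph{A route that closes.} The entries at $y_1$ keep reducing the noise at $Y_1$, whether or not the agent chooses that cell. This is why exploration at $c_1$ stops completely.

\begin{lemma}\label{lem:door}
On $\Ec$, the state $c_3$ is not visited in any episode $k\ge k_2$. With probability $1-o(1)$, it is visited at least $k_1/1000$ times in episodes $k\le k_1$.
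\end{lemma}
\begin{proof}
The agent visits $c_3$ exactly when it enters at $c_1$ and chooses $Y_1$. Work on $\Ec$ with $k\ge k_0$. The states $y_2$ and $y_2'$ have the same estimated value $v$. Each period contributes at most $1+\lambda\sqrt\beta$ to its absolute value, so $|v|\le6\lambda\sqrt\beta$. If $\omega_X$ and $\omega_Y$ are the total weights of $X_1$ and $Y_1$, then
\[
\Qb^k(X_1)-\Qb^k(Y_1)=\omega_Xg+(\omega_X-\omega_Y)v-W_k,\qquad W_k=w^k(Y_1)-w^k(X_1).
\]
The middle term has absolute value at most $1200\lambda\sqrt\beta/k=o(\sqrt{\beta/k})$, since $k\ge\lambda^3$. For $k\ge k_2$ the whole expression is at least $g/2-3\eta_k>0$. This proves the first claim.

Now let $k_1/2<k\le k_1$. Then $g\le\lambda^{-1/2}\sqrt{\beta/k}$, so the first two terms together are $o(\sqrt{\beta/k})$. Let $\rho_k$ be the standard deviation of $W_k$ given $\hist$. Whatever the correlation, \eqref{eq:counts} gives
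\[
\rho_k\ge\sigma_k(Y_1)-\sigma_k(X_1)\ge\sigma_k(X_1)\ge\sqrt{\beta/(Lk)}.
\]
So on $\Ec$ the agent visits $c_3$ whenever it enters at $c_1$ and $W_k\ge\rho_k$. Given any history, this has probability at least $\Phi(-1)/50>0.003$. A Chernoff bound proves the second claim.
\end{proof}

\paragraph{An action that is dismissed quickly.} While the route is open, $Y_3$ has few records leading to $c_4$, and a small number of trials is enough to rule it out.

\begin{lemma}\label{lem:tests}
On $\Ec$, the agent chooses $Y_3$ at $c_3$ at most $3\beta\lambda^3$ times.
\end{lemma}
\begin{proof}
Let $k_0\le k<k_2$, and put $u=\beta k/K\le\beta\lambda^{-6}$. The number $t$ of earlier entries at $y_3$ is at most $2\lambda^4u+\lambda$. The entries at $y_4$ give $n_k(Y_4)+1\ge\max\{1,u/2-\lambda\}\ge u/(4\lambda)$. Hence
\[
t\,|w^k(Y_4)|\le\lambda\sqrt\beta\,\frac{2\lambda^4u+\lambda}{\sqrt{n_k(Y_4)+1}}
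\le\lambda\sqrt\beta\big(4\lambda^{9/2}\sqrt u+\lambda\big)\le5\beta\lambda^{5/2}.
\]
By \eqref{eq:accurate}, $\Vb_4^k(c_4)\le\frac14+2\eta_k+|w^k(Y_4)|$. If $n=n_k(Y_3)\ge\beta\lambda^3$, then \eqref{eq:mass} gives
\[
\Qb^k(Y_3)\le\tfrac14+2\eta_k+\frac{5t}{n}|w^k(Y_4)|+\lambda\sqrt{\beta/n}\le\tfrac14+o(1)<\Qb^k(X_3).
\]
So in this range of episodes $Y_3$ is chosen at $c_3$ at most $\beta\lambda^3+1$ times. There are at most $\beta\lambda^3$ earlier episodes, and by Lemma \ref{lem:door} no later episode visits $c_3$.
\end{proof}

\paragraph{Uncertainty that persists.} The state $c_4$ is visited only about $\beta\lambda^4$ times in all. This leaves substantial noise at its worse action.

\begin{lemma}\label{lem:linger}
With probability at least $0.9-o(1)$, we have $n_k(Y_4)+1\le300\beta\log\lambda$ for all $k\le K$.
\end{lemma}
\begin{proof}
Put $N=200\beta\log\lambda$. Let $J$ count the episodes of three kinds:
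\begin{itemize}
\item entries at $y_4$;
\item entries at $y_3$ with $k<k_0$;
\item entries at $y_3$ with $n_k(Y_4)\ge N$ and $w^k(Y_4)\ge1/5$.
\end{itemize}
Their expected numbers are at most $\beta$, $k_0\beta\lambda^4/K\le\beta$ and $\beta\lambda^4e^{-N/(50\beta)}=\beta$. Thus $J\le30\beta$ with probability at least $0.9$. On $\Ec$ we have $\Qb^k(X_4)\ge1/5$ for $k\ge k_0$, while $\Qb^k(Y_4)=w^k(Y_4)$. Hence every visit to $Y_4$ not counted by $J$ occurs while $n_k(Y_4)<N$. The total number of visits is at most $N+1+J$.
\end{proof}

\paragraph{From inflated targets to regret.} Fix $k>K/2$. By the three lemmas, with probability at least $1/2$ the history $\hist$ has all of the following properties.
\begin{enumerate}
\item[(a)] The counts satisfy \eqref{eq:counts}.
\item[(b)] At least $k_1/1000$ records of $Y_2$ lead to $c_3$.
\item[(c)] At least $\beta\lambda^4/5$ records of $Y_3$ lead to $c_4$, and at most $3\beta\lambda^3$ lead to $x_4$.
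\item[(d)] $n_k(Y_4)+1\le300\beta\log\lambda$.
\end{enumerate}
Condition on such a history. By (d) and $L$-regularity, the probability that episode $k$ is tame and $w^k(Y_4)\ge1$ is at least
\[
\Phi\big(-\sqrt{300L\log\lambda}\big)-16e^{-\lambda^2/2}\ge\lambda^{-200L}.
\]
Suppose this happens. Then $\Vb_4^k(c_4)\ge1$ and $\Vb_4^k(x_4)\ge0$. By (c) and \eqref{eq:mass}, the records of $Y_3$ leading to $c_4$ have weight $1-o(1)$, and $|w^k(Y_3)|\le\sqrt5/\lambda$. It follows that $\Qb^k(Y_3)\ge3/4$, and so $\Vb_3^k(c_3)\ge3/4$.

By (b) and \eqref{eq:mass}, the records of $Y_2$ leading to $c_3$ have weight at least $(\lambda^{-11}/1000)^5/10\ge\lambda^{-56}$. Since $\eta_k\le20\lambda^{-58}$, we conclude from \eqref{eq:accurate} that
\[
\Qb^k(Y_2)\ \ge\ \tfrac12-6\eta_k+\tfrac14\lambda^{-56}\ >\ \tfrac12+\gamma+5\eta_k\ \ge\ \Qb^k(X_2).
\]
The entry state is independent of the history and the noise. With probability $1/50$ it is $c_2$, and the agent loses $\gamma$. Summing over $k>K/2$ gives
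\[
\regret(M,K,\mathtt{RLSVI})\ge\frac K2\cdot\frac12\cdot\lambda^{-200L}\cdot\frac{\gamma}{50}=\frac{K}{200\,\lambda^{200L+57}},
\]
which proves Theorem \ref{thm:main}. \qed

\appendix
\section{Omitted Proofs}

\subsection{Proof of Lemma \ref{lem:reduce}}

A two-armed bandit placed after three idle periods belongs to $\Mc$. Call its better arm $X$ and its worse arm $Y$.

\emph{Small $K$.} Let the rewards be $1$ and $1/2$. By symmetry the first choice is $Y$ with probability $1/2$, so the regret is at least $1/4$. After decreasing $c$, this covers any bounded range of $K$.

\emph{Small noise.} Suppose $\beta<\lambda^{-4}$ and use the same bandit. With probability at least $3/4$, every perturbation of either arm is below $1/8$ in absolute value. If in addition the first choice is $Y$, its unperturbed estimate stays at least $1/4$ while that of $X$ stays at $0$. Then $X$ is never chosen. The regret is at least $K/8$.

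\emph{Large noise.} Suppose $\beta>K\lambda^{-118}$, and let the rewards be $\Delta=\lambda^{-60}$ and $0$. If $k>K/2$ and $n_k(Y)+1\le K/10$, then $n_k(X)+1\ge4(n_k(Y)+1)$. The standard deviation of $w^k(Y)-w^k(X)$ is then at least $\sigma_k(X)\ge\sqrt{\beta/(LK)}>\Delta$, so $Y$ is chosen with probability at least $\Phi(-1)$. Hence either $n_{K+1}(Y)+1>K/10$ with probability at least $1/2$, or every episode $k>K/2$ chooses $Y$ with probability at least $\Phi(-1)/2$. In both cases the regret is $\Omega(\Delta K)$.

\emph{Rescaling.} Multiplying the rewards, the perturbations and $I$ by a common factor $\rho>0$ leaves all decisions unchanged. If $\lambda^{-4}\le\beta<1$, put $\rho=\sqrt\beta$. Take the hard instance for the schedule $\beta_k/\rho^2$ and the interval $I/\rho\supseteq[0,1]$, and multiply its rewards by $\rho$. This multiplies the regret by $\rho\ge\lambda^{-2}$. \qed

\subsection{Proof of Theorem \ref{thm:ucb}}

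In this proof $\lambda$ is a large absolute constant, and we allow any $I\supseteq[0,1]$. As above, we may take $K$ large. If $b<1/4$, the bandit with rewards $1$ and $1/2$ gives regret at least $K/4$. If $b^2>K\lambda^{-8}$, use rewards $\lambda^{-4}$ and $0$. The worse arm is chosen whenever $n_k(X)+1\ge4(n_k(Y)+1)$, so the regret is again $\Omega(K)$. If $1/4\le b<\lambda$, rescale by $\rho=b/\lambda$. We may therefore assume $\lambda^2\le b^2\le K\lambda^{-8}$.

Modify the construction of Section 5 as follows. The cell $Y_4$ pays $1/4$, and $y_3$ leads to $y_4$ in place of $c_4$. The aggregation remains exact. There are no entries at $y_4$, and $y_3$ has entry probability $8b^2/K$. Set
\[
k_1=K\lambda^{-2},\qquad k_2=K\lambda^{-1},\qquad g=30b/\sqrt{k_2},\qquad\gamma=\lambda^{-3}.
\]
Let $t_k$ be the number of entries at $y_3$ before episode $k$, so that $n_k(Y_4)=t_k$. By Chernoff bounds, the following statements hold together with probability at least $1/2$:
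\begin{itemize}
\item \eqref{eq:counts} holds for all $k>k_1/2$;
\item some episode $k\le\lambda$ enters at $x_1$, and at least $k_1/200$ episodes in $(k_1/2,k_1]$ enter at $c_1$;
\item $t_k\le b^2/100$ for $k\le k_2$, and $7b^2+1\le t_k\le9b^2-1$ for $0.9K<k\le K$.
\end{itemize}
We work on this event.

\emph{The route closes.} For $k>k_1/2$, the common estimated value of $y_2$ and $y_2'$ is nonnegative and at most $\frac12+3b\sqrt{200/k}\le1$. By \eqref{eq:counts},
\[
g/2-b\sqrt{200/k}\ \le\ \Qb^k(X_1)-\Qb^k(Y_1)\ \le\ g+200/k-b/\sqrt k.
\]
The right side is negative for $k\le k_1$ and the left side is positive for $k\ge k_2$. So $c_3$ is visited at least $k_1/200$ times, and never in an episode $k\ge k_2$.

\emph{The action $Y_3$ is dismissed.} We always have $\frac14\le\Vb_4^k(x_4)\le\frac14+b/\sqrt{n_k(X_4)+1}$ and $n_k(X_4)\ge n_k(X_3)$. For $k>\lambda$ we also have $n_k(X_3)\ge1$. The bonus at $X_3$ is then at least the shrinkage $(\frac14+\Vb_4^k(x_4))/(n_k(X_3)+1)$. Writing $m=n_k(Y_3)+1$, we obtain
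\[
\Qb^k(X_3)\ge\Vb_4^k(x_4)+\tfrac14,\qquad
\Qb^k(Y_3)\le\Vb_4^k(x_4)+\frac{b\sqrt{t_k}}m+\frac b{\sqrt m}.
\]
If $k\le k_2$ and $m\ge17b^2$, then $k>\lambda$ and the last two terms sum to at most $1/170+1/\sqrt{17}<1/4$. Hence $Y_3$ is chosen at $c_3$ at most $17b^2$ times.

\emph{The old targets are inflated.} Let $k>0.9K$. Then $7b^2\le m\le26b^2$, and $\Qb^k(Y_4)\in[0,1]$ is not clipped. Thus $t_k\Vb_4^k(y_4)\ge(t_k-1)/4+b\sqrt{t_k-1}$, and
\[
\Qb^k(Y_3)\ge\frac14-\frac1{2m}+\frac{\sqrt7}{26}+\frac1{\sqrt{26}}\ge0.54.
\]
So $\Vb_3^k(c_3)\ge0.54$, while $\Vb_3^k(x_3)\ge1/2$. The bonus at $Y_2$ is at least $1/(2n_k(Y_2)+2)$, and therefore
\[
\Qb^k(Y_2)\ \ge\ \frac12+\frac{0.04}{200\lambda^2}\ >\ \frac12+\gamma+3b\sqrt{200/k}\ \ge\ \Qb^k(X_2).
\]
For each such $k$, the conclusion $\Qb^k(Y_2)>\Qb^k(X_2)$ depends only on $\hist$ and has probability at least $1/2$. Episode $k$ therefore contributes at least $\gamma/100$ to the regret. \qed

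\subsection{Proof of Theorem \ref{thm:frozen}}

The weights and the final recursion follow \cite{jabj18,dvz19}. Those analyses rely on optimism, which is not available here. In its place we use the upward bias of a maximum of noisy estimates \cite{ts93}. The next lemma shows that, because of this bias, an underestimate of an action matters only in proportion to the probability of choosing it.

\begin{lemma}\label{lem:bias}
Let $\sigma>0$, $v\le H$ and $0\le\delta\le\sigma/(6\sqrt\iota)$. Let $X\sim N(v-\delta,\sigma^2)$, and let $Y\in[-\infty,\infty)$ be independent of $X$. Then
\[
\E\,\Pi_{[0,2H]}\max\{X,Y\}\ge v-\delta\,\Prob(X>Y)-\delta e^{-\iota}.
\]
\end{lemma}
\begin{proof}
Condition on $Y=y$ and put $l=\max\{y,0\}$. The claim is clear if $l\ge v$. Otherwise put $a=(v-l)/\sigma$ and $\kappa=\delta/\sigma$, and let $Z$ be standard normal. Since $2v-l\le2H$, the left side is at least
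\[
\E\,\Pi_{[l,2v-l]}X=v-\sigma\int_0^\kappa\Prob(|Z-t|<a)\,dt\ge v-\delta\big(1-2\Phi(-a)\big).
\]
Also $\Prob(X>y)\ge1-\Phi(\kappa-a)$. It remains to show that $\Phi(\kappa-a)\le2\Phi(-a)+e^{-\iota}$ when $\kappa>0$. On $[-1/(2\kappa),\infty)$, the density of $Z-\kappa$ is at most $e^{1/2}<2$ times that of $Z$. The rest of the line has probability $\Phi(\kappa-1/(2\kappa))\le e^{-1/(32\kappa^2)}\le e^{-\iota}$ under the law of $Z-\kappa$.
\end{proof}

\paragraph{Notation.} The theorem is trivial for $\epsilon>1/2$, so assume $\epsilon\le1/2$. For a cell $z$ of period $h$, put $q(z)=q^*(z)-2\epsilon(H-h+1)\in[-H,H]$. Put $v_h(s)=\max_aq(\phi_h(s,a))$ and $v_{H+1}=0$. The Bellman equation for $Q^*$ gives
\begin{align}
0\le\E[r_h+v_{h+1}(s_{h+1})\mid s_h=s,a_h=a]-q(\phi_h(s,a))&\le4\epsilon,\label{eq:resid}\\
V_h^*(s)-Q_h^*(s,a)&\le v_h(s)-q(\phi_h(s,a))+2\epsilon.\label{eq:gap}
\end{align}
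By \cite[Lemma 4.1]{jabj18}, the weights \eqref{eq:weights}, which sum to one, satisfy $\sum_i(\alpha_n^i)^2\le2H/n\le4H/(n+1)$ and $\sum_{n\ge i}\alpha_n^i=1+1/H$.

Write $\hat Q^k(z)=\Qb^k(z)-w^k(z)\in[0,2H+1]$ and $z_h^k=\phi_h(s_h^k,a_h^k)$. Because targets are frozen, we may regard the noise of period $h$ as drawn after $s_h^k$ is observed. Let $\Fc_h^k$ contain everything that precedes this draw. Define
\[
\mu_h^k=\E[\Vb_h^k(s_h^k)\mid\Fc_h^k]-v_h(s_h^k),\qquad m_h^k=(-\mu_h^k)^+,\qquad\|m_h\|^2=\sum_{k\le K}(m_h^k)^2,
\]
with $\mu_{H+1}^k=0$. Let $z_h^{*k}$ be a cell attaining $v_h(s_h^k)$, selected by a fixed rule. Put
\[
\delta_h^k=\big(q(z_h^{*k})-\hat Q^k(z_h^{*k})\big)^+\le H,\qquad D_h^k=(\delta_h^k)^2\,\mathbf 1\{z_h^k=z_h^{*k}\}.
\]

\paragraph{Concentration.} By \eqref{eq:resid}, the target recorded at $z_h^k$ is the sum of $q(z_h^k)+\mu_{h+1}^k$, a term in $[0,4\epsilon]$, and a martingale difference bounded by $5H$. Put $e_n=15\sqrt{H^3\iota/(n+1)}$. Apply Azuma's inequality along the visits to each cell, for each $n\le K$. Except with probability $2HdKe^{-\iota}$, every $k$ and every cell $z$ of each period $h$ satisfy, with $n=n_k(z)$,
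\begin{equation}\label{eq:conc}
-e_n-\sum_{i\le n}\alpha_n^im_{h+1}^{\tau_i}\ \le\ \hat Q^k(z)-q(z)\ \le\ e_n+4\epsilon+\sum_{i\le n}\alpha_n^i(\mu_{h+1}^{\tau_i})^+.
\end{equation}
The case $n=0$ holds because $|q(z)|\le e_0$.

Next, any random variable $U\in[0,1]$ satisfies $\E e^{-U/H}\le\exp(-\E U/(H+1))$. Apply this conditionally to $D_h^k/H^2$ and use Markov's inequality. Except with probability $He^{-\iota}$, for all $h$,
\begin{equation}\label{eq:mult}
\sum_k\E[D_h^k\mid\Fc_h^k]\le(1+1/H)\sum_kD_h^k+2H^3\iota.
\end{equation}
Let $\mathcal G$ be the event that \eqref{eq:conc} and \eqref{eq:mult} hold. Then $\Prob(\mathcal G)\ge1-1/K$.

\paragraph{Total underestimation is small.} We claim that on $\mathcal G$, for all $h$,
\begin{equation}\label{eq:rec}
\|m_h\|\le(1+1/H)\|m_{h+1}\|+24\sqrt{H^3d}\,\iota
\qquad\text{and}\qquad
\|m_h\|\le B:=42H^{5/2}\sqrt d\,\iota.
\end{equation}
The second inequality follows from the first at periods $h,\dots,H$. For the first we use backward induction, so we may assume $\|m_{h+1}\|\le B$. By \eqref{eq:conc} and Cauchy--Schwarz, every cell of period $h$ satisfies
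\[
q(z)-\hat Q^k(z)\le e_n+2B\sqrt{\frac H{n+1}}\le\frac{100H^3\sqrt d\,\iota}{\sqrt{n+1}}=\frac{\sigma_k(z)}{6\sqrt\iota}.
\]
Apply Lemma \ref{lem:bias} given $\Fc_h^k$, taking $Y$ to be the largest noisy value among the available cells other than $z_h^{*k}$. If $\delta_h^k=0$, the lemma and monotonicity give $m_h^k=0$. In every case,
\[
m_h^k\le\delta_h^k\,\Prob(z_h^k=z_h^{*k}\mid\Fc_h^k)+He^{-\iota}\le\E[D_h^k\mid\Fc_h^k]^{1/2}+K^{-1/2}.
\]
On the other hand, \eqref{eq:conc} at the visited cell gives $\sqrt{D_h^k}\le e_n+\sum_i\alpha_n^im_{h+1}^{\tau_i}$ with $n=n_k(z_h^k)$. We have $\sum_k1/(n_k(z_h^k)+1)\le d\iota$. Each record receives total weight at most $1+1/H$ over all later visits to its cell. The triangle inequality and Jensen's inequality therefore give
\[
\Big(\sum_kD_h^k\Big)^{1/2}\le15\sqrt{H^3d}\,\iota+\sqrt{1+1/H}\,\|m_{h+1}\|.
\]
Combining the last two displays with \eqref{eq:mult} proves \eqref{eq:rec}, since $15\sqrt2+\sqrt2+1<24$.

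\paragraph{The regret recursion.} Define
\[
G_h=\E\sum_k\big(v_h(s_h^k)-q(z_h^k)\big),\qquad U_h=\E\sum_k(\mu_h^k)^+.
\]
Both are nonnegative. Since $\hat Q^k\ge0$, we have $\Vb_h^k(s_h^k)\le\hat Q^k(z_h^k)+|w^k(z_h^k)|$. Subtracting $q(z_h^k)$, summing and taking expectations gives
\[
G_h+U_h\le\E\sum_km_h^k+\E\sum_k\big(\hat Q^k-q\big)(z_h^k)+\E\sum_k|w^k(z_h^k)|.
\]
The complement of $\mathcal G$ contributes $O(H)$ to the first two terms. On $\mathcal G$ the first sum is at most $B\sqrt K$. For the second, use \eqref{eq:conc} and $\sum_k(n_k(z_h^k)+1)^{-1/2}\le2\sqrt{dK}$. The third sum is at most $2\sqrt{\beta dK}$ times the largest absolute value of $dK$ standard normals, whose mean is $O(\sqrt\iota)$. Altogether,
\[
G_h+U_h\le(1+1/H)U_{h+1}+4\epsilon K+O\big(\sqrt{\beta dK\iota}\big).
\]
Multiply by $(1+1/H)^{h-1}\in[1,e]$ and sum over $h$. The terms $U_h$ telescope, leaving $\sum_hG_h=O(\epsilon HK+H\sqrt{\beta dK\iota})$. By \eqref{eq:gap}, the regret is at most $\sum_hG_h+2\epsilon HK$. Substituting the value of $\beta$ completes the proof. \qed

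\end{document}
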